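\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{cond}{Condition}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\1{{\mathbf 1}}
\def\M{{\mathcal M}}
\def\D{{\mathfrak D}}
\def\eps{\varepsilon}

\title{A short proof of shape stability for a storage model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent Poisson streams bring items to subsets (neighborhoods) of
$n$ nodes, and each item is stored within its neighborhood. Suppose
that the neighborhoods connect the nodes, and that some fixed routing
with strictly positive probabilities feeds all nodes at the same rate.
Menshikov, Sisko and Vachkovskaia showed that, under Join the Shortest
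Queue or a suitable perturbation of the fixed routing, the vector of
centered loads is positive recurrent and its return time to the origin
has an exponential moment. We give a short self-contained proof of
their theorem. One inequality, applied twice, yields an explicit
function that contracts in expectation at every state except the
origin.
\end{abstract}

\section{Description of the model}
A growing system is stable in shape if the differences between its
components form a positive recurrent process. This property was
studied for crystal growth in~\cite{AMS}, and for a storage model by
Menshikov, Sisko and Vachkovskaia~\cite{MSV}. Recurrence in shape for
a related model with service is proved in \cite[Theorem~5]{MMV}; that
statement does not include exponential moments. The storage model is
also close to balanced allocation on graphs, for which
see~\cite{PTW,LS,OSZ}. Our purpose is to simplify the proof of the
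main theorem of~\cite{MSV}.

The nodes of the model are $1,\dots,n$. They are covered by non-empty
sets $S_1,\dots,S_K$, called neighborhoods. The set $S_i$ receives a
Poisson stream of items of rate $\lambda_i>0$. The streams are
independent and $\sum_{i=1}^K\lambda_i=1$. A routing policy places each
item of the $i$-th stream at a node of $S_i$, where it stays forever.

\begin{cond}
\label{c:conn}
The graph on $\{1,\dots,n\}$ in which two nodes are adjacent when they
share a neighborhood is connected. Equivalently, whenever the nodes are
split into two non-empty classes, some $S_i$ meets both.
\end{cond}

Let $X_l(m)$ be the load of node $l$ after $m$ arrivals. The
\emph{shape} $Y(m)$ is the vector with coordinates
\[
Y_l(m)=X_l(m)-\frac1n\sum_{k=1}^n X_k(m);
\]
in~\cite{MSV} it is denoted by $\tilde X^e(m)$. We want to bound the
time until $Y(m)=0$, that is, until all loads are equal.

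The proof in~\cite{MSV} starts from the drift of $\sum_l Y_l^2$. It
passes to the square root, bounds its jumps, and applies Foster's
criterion and an exponential estimate for supermartingales
from~\cite{FMM}. This controls the hitting time of a finite set. A
further argument, only outlined there, leads from that set to the
origin. Here all these stages are replaced by one function whose
expectation contracts at every non-zero shape. The tail of the return
time then follows by iteration. No recurrence criterion, concentration
inequality or decomposition into excursions is needed.

The ingredients have the following sources. The comparison with a fixed
balanced routing, and the identity~\eqref{e:square}, come
from~\cite{MSV}. Our function is the sum of two terms. The first is the
overload half of the hyperbolic cosine potential of Peres, Talwar and
Wieder~\cite{PTW}, whose drift theorem was refined by Los and
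Sauerwald~\cite{LS}; see also~\cite{LSS} for a one-sided potential in
another setting. Inequality~\eqref{e:key} below plays the role of the
prefix sum condition of~\cite{LS}. We do not seek the sharp dependence
on $n$ obtained in those papers, and with a suitable base the drift
computation takes two lines. The second term is a bounded barrier of
the kind familiar from exit time estimates. It makes explicit, in this
model, the classical principle that a geometric drift towards a finite
set can be redirected to one accessible state (cf.\
\cite[Chapter~15]{MT}). What we add is the observation that the same
inequality controls both terms. No result of these works is used in
the proof.

Section~\ref{s:not} defines the routing policies, Section~\ref{s:res}
states the theorem, and Section~\ref{s:proofs} proves it.

\section{Notations and definitions}
\label{s:not}
Write $e_l$ for the $l$-th coordinate vector, $\1=(1,\dots,1)$, and
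$\max y$, $\min y$ for the extreme coordinates of a vector $y$. The set
of shapes is
\[
\M=\Bigl\{x-\frac{x_1+\dots+x_n}{n}\,\1:\ x\in\N^n\Bigr\}.
\]
The coordinates of $y\in\M$ differ by integers and sum to zero. In
particular, $\min y\le0\le\max y$.

\begin{df}
A \emph{routing policy} assigns to each $y\in\M$ and each $i$ a
probability vector $\bigl(P^{(i)}_l(y)\bigr)_{l\in S_i}$. This is the
law of the node that receives an item of the $i$-th stream when the
shape is $y$.
\end{df}

Under any policy $Y$ is a Markov chain. From the shape $y$, the next
item goes to node $l$ with probability
\[
q_l(y)=\sum_{i:\,l\in S_i}\lambda_iP^{(i)}_l(y).
\]
For a function $h$ on $\M$ we put
\[
Qh(y)=\E\bigl[h(Y(m+1))\mid Y(m)=y\bigr]
=\sum_{l=1}^n q_l(y)\,h\bigl(y+e_l-\tfrac1n\1\bigr).
\]

The next assumption says that the streams can be split so that all
nodes are fed equally, with each stream using its whole neighborhood.

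\begin{cond}
\label{c:pos}
There are numbers $\alpha_{il}>0$, for $1\le i\le K$ and $l\in S_i$,
with
\begin{equation}
\label{e:lin}
\sum_{l\in S_i}\alpha_{il}=\lambda_i\quad\text{for every }i,
\qquad
\sum_{i:\,l\in S_i}\alpha_{il}=\frac1n\quad\text{for every }l.
\end{equation}
\end{cond}

Given $y$, let $l_i^-$ be the least loaded node of $S_i$, ties being
resolved in favor of the smallest label. Let $l_i^+$ be the most loaded
one, ties being resolved in favor of the largest label. These nodes
coincide only if $|S_i|=1$.

\begin{df}
\emph{Join the Shortest Queue (JSQ)} sends every item of the $i$-th
stream to $l_i^-$.
\end{df}

\begin{df}
Assume Condition~\ref{c:pos} and let $0<\eps<\min\alpha_{il}$. The
\emph{$\eps$-perturbed strong equilibrium routing policy
($\eps$-PSERP)} is given by
\[
\lambda_iP^{(i)}_l(y)
=\alpha_{il}+\eps\,\delta_{l,l_i^-}-\eps\,\delta_{l,l_i^+},
\qquad l\in S_i,
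\]
where $\delta$ is the Kronecker symbol.
\end{df}

Finally, let
\[
\tau=\inf\{m>0:\ Y(m)=0\}.
\]
As in~\cite{MSV}, we call $Y$ \emph{positive recurrent} if
$\E(\tau\mid Y(0)=y)<\infty$ for every $y\in\M$. Irreducibility, which
can fail under JSQ, is not assumed.

\section{Positive recurrence in shape}
\label{s:res}
The \emph{magnitude} of a shape is $\D(y)=\sum_{l=1}^n y_l^2$. The
following result is Theorem~3.1 of~\cite{MSV}.

\begin{theo}
\label{t:main}
Assume Conditions~\ref{c:conn} and~\ref{c:pos}.
\begin{itemize}
\item[(i)] Under JSQ, and under $\eps$-PSERP, the chain $Y$ is positive
recurrent, and there is $c>0$ such that
\[
\E\bigl(e^{c'\tau}\mid Y(0)=y\bigr)<\infty
\qquad\text{for all } y\in\M \text{ and } 0<c'<c.
\]
\item[(ii)] For every $y\in\M$, the minimum of
$\E\bigl[\D(Y(m+1))\mid Y(m)=y\bigr]$ over all routing policies is
attained by JSQ.
\end{itemize}
\end{theo}

The proof gives an explicit $c$ that depends only on $n$ and $\eps$;
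for JSQ one may use any $\eps\in(0,\min\alpha_{il})$. Part~(ii) needs
neither of the two conditions.

\section{Proofs}
\label{s:proofs}
In Section~\ref{s:prelim} we reduce part~(i) to finding a function
that contracts away from the origin. In Section~\ref{s:main} we prove
the basic inequality, deduce two drift bounds from it, and combine
them.

\subsection{Preliminaries}
\label{s:prelim}
We need one standard fact, which we include with its proof.

\begin{lm}
\label{l:tail}
Let $W:\M\to[1,\infty)$ and $c>0$ satisfy $QW(y)\le e^{-c}W(y)$ for all
$y\ne0$. Then $\E(e^{c'\tau}\mid Y(0)=y)<\infty$ for all $y\in\M$ and
$0<c'<c$.
\end{lm}

\begin{proof}[Proof of Lemma~\ref{l:tail}]
Start the chain at $y$ and put $w_m=\E[W(Y(m));\,\tau>m]$ for $m\ge1$.
On the event $\{\tau>m\}$ we have $Y(m)\ne0$, so
\[
w_{m+1}\le\E[QW(Y(m));\,\tau>m]\le e^{-c}w_m .
\]
Since $w_1\le QW(y)<\infty$, we get
$\P(\tau>m)\le w_m\le e^{-c(m-1)}QW(y)$, and the claim follows.
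\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}
\label{s:main}
If $n=1$, then $\M=\{0\}$ and there is nothing to prove. Let $n\ge2$.
In the case of JSQ, fix any $\eps\in(0,\min\alpha_{il})$. For both
policies, \eqref{e:lin} gives $\eps<1/n\le1/2$.

\begin{lm}
\label{l:key}
Fix $y\in\M$ and let $u_l=\varphi(y_l)$, where $\varphi:\R\to\R$ is
non-decreasing. Then JSQ minimizes $\sum_l q_l(y)u_l$ among all routing
policies. Under both JSQ and $\eps$-PSERP,
\begin{equation}
\label{e:key}
\sum_{l=1}^n q_l(y)u_l\le\frac1n\sum_{l=1}^n u_l-\eps\,(\max u-\min u).
\end{equation}
\end{lm}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Let $a_i$ and $b_i$ be the minimum and the maximum of $u$ on $S_i$. As
$\varphi$ is non-decreasing, they are attained at $l_i^-$ and $l_i^+$.
For any policy,
\[
\sum_l q_l(y)u_l=\sum_i\lambda_i\sum_{l\in S_i}P^{(i)}_l(y)u_l
\ge\sum_i\lambda_ia_i,
\]
with equality for JSQ. This proves the first assertion, and shows that
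it suffices to check~\eqref{e:key} for $\eps$-PSERP. For that policy,
by~\eqref{e:lin},
\[
\sum_l q_l(y)u_l=\frac1n\sum_l u_l-\eps\sum_i(b_i-a_i).
\]
If $\min u\le t<\max u$, then by Condition~\ref{c:conn} some $S_i$
meets both $\{l:u_l\le t\}$ and $\{l:u_l>t\}$, so that
$a_i\le t<b_i$. Thus the intervals $[a_i,b_i)$ cover
$[\min u,\max u)$, and $\sum_i(b_i-a_i)\ge\max u-\min u$.
\end{proof}

We apply~\eqref{e:key} once to an exponential and once to an
indicator. Define
\[
V(y)=\sum_{l=1}^n(1-\eps)^{-y_l},\qquad
U(y)=(2n)^{-n\max y},\qquad
\gamma=\frac{\eps^2}{2n^2}.
\]
Here $n\max y$ is the number of items needed to fill all nodes up to
the highest load. Since $\max y\ge0$, we have
\begin{equation}
\label{e:size}
V(y)\ge e^{\eps\max y}\ge1,\qquad 0<U(y)\le1.
\end{equation}
The function $V$ will provide the drift far from the origin, and $1-U$
will provide it near the origin.

\begin{lm}
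\label{l:drift}
Under both JSQ and $\eps$-PSERP, for every shape $y\ne0$,
\[
QV(y)\le(1-2\gamma)V(y)+1
\qquad\text{and}\qquad
QU(y)\ge2U(y).
\]
\end{lm}

\begin{proof}[Proof of Lemma~\ref{l:drift}]
First take $u_l=(1-\eps)^{-y_l}$. Then $\max u\ge V(y)/n$ and
$\min u\le1$, so \eqref{e:key} gives
$\sum_l q_l(y)u_l\le(1-\eps)V(y)/n+\eps$. Therefore
\begin{align*}
QV(y)&=(1-\eps)^{1/n}
  \Bigl(V(y)+\frac{\eps}{1-\eps}\sum_l q_l(y)u_l\Bigr)\\
&\le\Bigl(1-\frac\eps n\Bigr)
  \Bigl(\Bigl(1+\frac\eps n\Bigr)V(y)+\frac{\eps^2}{1-\eps}\Bigr)
\le(1-2\gamma)V(y)+1,
\end{align*}
where we used $(1-\eps)^{1/n}\le1-\eps/n$ and $\eps<1/2$.

Next take $u_l=1$ if $y_l=\max y$, and $u_l=0$ otherwise. Since
$y\ne0$, not all nodes have the highest load, and the right side
of~\eqref{e:key} is at most $1-1/n$. Hence with probability at least
$1/n$ the item goes to a node $l$ with $y_l<\max y$, and so with
$y_l\le\max y-1$. Such a step lowers $\max y$ by exactly $1/n$, which
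multiplies $U$ by $2n$. As $U$ is positive, $QU(y)\ge2U(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $R=\eps^{-1}\ln(1/\gamma)$ and $C=(2n)^{nR}$. If $\max y\ge R$,
then $\gamma V(y)\ge1$ by~\eqref{e:size}. Otherwise $CU(y)\ge1$. So
$\gamma V+CU\ge1$ on all of $\M$. Put
\[
W=V+C(1-U),\qquad c=\frac{\gamma}{1+C}.
\]
By~\eqref{e:size}, $1\le W\le(1+C)V$. At every $y\ne0$,
Lemma~\ref{l:drift} gives
\[
QW\le W-2\gamma V+1-CU\le W-\gamma V\le(1-c)W\le e^{-c}W.
\]
Lemma~\ref{l:tail} now yields the exponential moments of $\tau$ from
every initial shape, and hence also positive recurrence. This is
part~(i).

For part~(ii), expand the square and use $\sum_k y_k=0$ to get
\begin{equation}
\label{e:square}
\D\bigl(y+e_l-\tfrac1n\1\bigr)=\D(y)+2y_l+1-\tfrac1n .
\end{equation}
Thus $Q\D(y)=\D(y)+2\sum_l q_l(y)y_l+1-1/n$ under any policy. By
Lemma~\ref{l:key} with $u=y$, this is smallest for JSQ.
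\end{proof}

\begin{rmk}
The policy enters the proof of part~(i) only through~\eqref{e:key}.
So, under the same two conditions, part~(i) holds with the same $c$ for
every routing policy that always chooses a least loaded node of the
neighborhood, however it resolves ties.
\end{rmk}

\end{document}
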